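# Large domination ratios from a trace identity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alon, Gutin and Krivelevich proved that for every fixed $r$, the weighted Boolean Max-$r$-CSP problem has a deterministic linear time algorithm, and an NC algorithm, of domination ratio greater than $2^{-4/3}2^{-6r}$. We give a short self-contained proof, with the larger ratio $\frac49 2^{-4r}$. It consists of an identity that writes the mean of a product of three functions as a trace, the Cauchy–Schwarz inequality, and a cubic inequality in one variable. The same identity gives ratio $4/135>1/40$ for weighted MaxCut in linear time, and ratio $1/11$ in polynomial time.

**Keywords:** Domination analysis; Constraint satisfaction; MaxCut; Moment inequalities

## 1 Introduction

An algorithm for an optimization problem has *domination ratio* at least $q$ if, on every instance, its output is at least as good as a fraction $q$ or more of the feasible solutions.

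Alon, Gutin and Krivelevich [2] obtained constant domination ratios for MaxCut, for sparse linear equations over $GF(2)$, and for Boolean constraint satisfaction with at most $r$ variables per constraint. The last result [2, Theorem 5.1] is the most general. It provides a deterministic linear time algorithm, and an NC algorithm, with ratio exceeding $2^{-4/3}2^{-6r}$. A solution of at least average weight is easy to find, and the difficulty is to show that many solutions are no better than average. In [2], building on Håstad and Venkatesh [8], this is deduced from a fourth moment estimate of Bourgain [5] by the inequalities of Hölder and Jensen. A separate count of 4-cycles gives the ratio $1/40$ for MaxCut.

The shortest proof we know in the literature has the same plan. One proves Bonami's fourth moment bound [4] by induction on the number of variables (see [12, Section 9.1]), and then applies a fourth moment tail inequality, such as that of He, Luo, Nie and Zhang [9]. This gives $(2\sqrt3-3)9^{-r}$. For $r=2$ that is well below $1/40$, so MaxCut still needs its own fourth moment computation, as in [2] or in Veraar [14].

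Here we work with products of three monomials instead of four. The triples with nonzero mean have an exact description, which turns the mean of a triple product into the trace of a product of three matrices. Cauchy–Schwarz then applies at once. No induction is needed, and no fourth moment is computed. We prove the following.

- For fixed $r$, weighted Boolean Max-$r$-CSP has a deterministic linear time algorithm and an NC algorithm of ratio at least $\frac49 2^{-4r}$. This contains Theorems 4.2 and 5.1 of [2].
- For weighted MaxCut the same algorithms have ratio at least $4/135$. This contains Theorem 3.4 of [2].
- Taking the best point of a small $3r$-wise independent sample space gives ratio at least $1/(8^r+3)$, and at least $1/11$ for MaxCut. This takes polynomial time rather than linear time, and the proof uses only the first three signed moments.

The algorithms in the first two items are those of [2], and our contribution to these items is the analysis. Its ingredients have precedents. Inequality (2) below is a dual form of Bonami's bound with a weaker constant. Splitting two monomials into common and private parts and then applying Cauchy–Schwarz is familiar from product estimates for Wiener chaos; see in particular Lindsay and Maassen [10]. Other combinatorial proofs of fourth moment bounds are due to Simon [13] and to Friedgut and Rödl [7]. Tail bounds like Lemma 2.2, with slightly different constants, appear in [9, 14].

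Section 2 contains the whole proof of the main theorem. Section 3 treats MaxCut and Section 4 treats sample spaces. Section 5 adds a brief proof of the result of [2] on the partition problem, and Section 6 concludes with two remarks.

## 2 Constraint satisfaction problems

Fix an integer $r\ge1$. An instance of Max-$r$-CSP is a list of $m$ constraints with positive weights. Each constraint is a Boolean function of at most $r$ of the variables $x_1,\dots,x_n\in\{-1,1\}$. The goal is to maximize the total weight $W(x)$ of the satisfied constraints. Unless stated otherwise, expectations refer to a uniformly random $x$. In the linear time bounds, an arithmetic operation on weights counts as one step.

We first recall two standard ways to find an $x$ with $W(x)\ge E(W)$.

The *greedy algorithm* fixes the variables one at a time, always choosing the value with the larger conditional expectation of $W$. This expectation never decreases. To fix $x_i$ one inspects only the constraints containing it. Each constraint is thus inspected at most $r$ times, and the running time is $O(n+m)$ for fixed $r$.

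The *parallel algorithm* uses the following fact [1], [3, Section 15.2]. For fixed $k$, one can construct in NC a multiset of $n^{O(k)}$ points of $\{-1,1\}^n$ that is $k$-wise independent, meaning that any $k$ or fewer coordinates of a random member are uniform and independent. For $k=r$ the average of $W$ over this multiset is $E(W)$. We evaluate all its points in parallel and return the best one.

It remains to bound $Prob(W\le E(W))$ from below. The monomials $x_S=\prod_{i\in S}x_i$ form an orthonormal basis of the real functions on $\{-1,1\}^n$. So every such function can be written as $g=\sum_S\hat g(S)x_S$, and
$$\|g\|^2:=E(g^2)=\sum_S\hat g(S)^2 .$$
The function $W$ has degree at most $r$, since each constraint does.

For any $g$, let $M_g$ be the symmetric matrix, indexed by the subsets of $\{1,\dots,n\}$ of size at most $r$, with entries
$$M_g(P,Q)=\begin{cases}\hat g(P\cup Q)&\text{if }P\cap Q=\emptyset,\\ 0&\text{otherwise.}\end{cases}$$
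For a matrix, $\|\cdot\|$ denotes the square root of the sum of the squares of its entries. By Cauchy–Schwarz, $|\mathrm{tr}(ABC)|\le\|AB\|\,\|C\|\le\|A\|\,\|B\|\,\|C\|$.

**Lemma 2.1** *If $f$ has degree at most $r$ and $g$ is arbitrary, then*
$$E(f^2g)=\mathrm{tr}(M_f^2M_g), \tag{1}$$
*and hence*
$$E(f^2g)\le4^r\|f\|^2\|g\|. \tag{2}$$

**Proof:** The mean of $x_Ax_Bx_C$ is $1$ if every index lies in none or exactly two of $A,B,C$, and is $0$ otherwise. The first case says precisely that $A=Q\cup P$, $B=P\cup R$ and $C=R\cup Q$ for a unique triple of pairwise disjoint sets $P,Q,R$. Summing over such triples,
$$E(f^2g)=\sum_{P,Q,R}\hat f(Q\cup P)\,\hat f(P\cup R)\,\hat g(R\cup Q).$$
A term vanishes unless $P,Q,R$ all have size at most $r$, so this is (1).

A set $S$ splits into two ordered parts in $2^{|S|}$ ways. Only sets of size at most $r$ contribute to $M_f$, and only sets of size at most $2r$ contribute to $M_g$. Thus $\|M_f\|^2\le2^r\|f\|^2$ and $\|M_g\|^2\le4^r\|g\|^2$, which gives (2). $\square$

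**Lemma 2.2** *If $E(X)=0$, $E(X^2)=\sigma^2>0$ and $E(|X|^3)\le c\sigma^3$, then $Prob(X<0)\ge\frac4{9c^2}$.*

**Proof:** Let $\varphi(u)=2u^2-|u|^3-u$. For $u\ge0$ we have $\varphi(u)=-u(u-1)^2\le0$. For $u<0$ the maximum of $\varphi$ is attained at $u=-(2+\sqrt7)/3$, and equals $(34+14\sqrt7)/27<8/3$. Therefore
$$\frac83\,Prob(X<0)\ \ge\ E\,\varphi\Big(\frac{4X}{3c\sigma}\Big)\ \ge\ \frac{32}{9c^2}-\frac{64}{27c^2}=\frac{32}{27c^2}.\qquad\square$$

**Theorem 2.3** *For each fixed $r\ge1$, the greedy algorithm, which is deterministic and runs in linear time, and the parallel algorithm, which is in NC, have domination ratio at least $\frac49 2^{-4r}>2^{-4/3}2^{-6r}$ for weighted Boolean Max-$r$-CSP.*

**Proof:** Put $X=W-E(W)$. If $X$ is identically zero, every assignment is optimal. Otherwise apply (2) with $f=X$ and $g=|X|$. Since $\|g\|=\|X\|$, we get $E(|X|^3)\le4^r\|X\|^3$. By Lemma 2.2, at least a fraction $\frac49 16^{-r}$ of the assignments have weight less than $E(W)$. Both algorithms return an assignment of weight at least $E(W)$. $\square$

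**Remark:** Clauses with at most $r$ literals, and linear equations over $GF(2)$ in at most $r$ variables, are constraints of this kind. The theorem therefore covers Max-$r$-Sat and sparse linear equations.

## 3 The MaxCut problem

Consider a graph on $\{1,\dots,n\}$ with nonnegative edge weights $w_{ij}$, and encode its cuts by the vectors $x\in\{-1,1\}^n$. This is the case $r=2$, with
$$X=W-E(W)=-\frac12\sum_{ij}w_{ij}x_ix_j,$$
where the sum is over the edges. We may assume that $\sigma=\|X\|>0$. All monomials of $X$ have degree exactly two, and reading (1) block by block improves the constant in (2).

**Lemma 3.1** *For every function $g$, $E(X^2g)\le\sqrt{15}\,\sigma^2\|g\|$.*

**Proof:** Group the rows and columns by the size $j\in\{0,1,2\}$ of their index. The only nonzero blocks of $M_X$ are the blocks $A_j$ in positions $(j,2-j)$, and $\|A_j\|^2=\binom2j\sigma^2$. Hence $M_X^2$ is block diagonal, with blocks $A_jA_j^T$.

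The block $G_j$ of $M_g$ in position $(j,j)$ satisfies $\|G_j\|^2=\binom{2j}j\gamma_j^2$, where $\gamma_j^2=\sum_{|S|=2j}\hat g(S)^2$ and $\gamma_j\ge0$. By (1) and Cauchy–Schwarz,
$$E(X^2g)=\sum_{j=0}^2\mathrm{tr}(A_jA_j^TG_j)\le\sigma^2\big(\gamma_0+2\sqrt2\,\gamma_1+\sqrt6\,\gamma_2\big)\le\sqrt{15}\,\sigma^2\|g\|.\qquad\square$$

Taking $g=|X|$ shows that Lemma 2.2 applies with $c=\sqrt{15}$. This yields the next theorem.

**Theorem 3.2** *For weighted MaxCut, the greedy algorithm and the parallel algorithm have domination ratio at least $4/135>1/40$.*

## 4 Small sample spaces

If polynomial time suffices, identity (1) is needed only with $g=f$, and the ratios improve. We combine it with a classical argument from the moment problem.

**Theorem 4.1** *For each fixed $r\ge1$, choosing the best point of a $3r$-wise independent multiset has domination ratio at least $1/(8^r+3)$ for weighted Boolean Max-$r$-CSP. For weighted MaxCut, choosing the best point of a $6$-wise independent multiset has ratio at least $1/11$. With the multisets of Section 2, both algorithms are in NC.*

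**Proof:** We may assume that $X=W-E(W)$ is not identically zero, and scale it so that $\|X\|=1$. By (1), $E(X^3)=\mathrm{tr}(M_X^3)$, so $|E(X^3)|\le\kappa$ with $\kappa^2=8^r$. For MaxCut only the block $A_1$ contributes to this trace. Since $\|A_1\|^2=2$, we may then take $\kappa^2=8$.

Let $t$ be the maximum of $X$ on the multiset. The functions $X,X^2,X^3$ have degree at most $3r$, so their averages over the multiset equal their true means. In particular $t>0$. Averaging the inequality $(t-X)(1+tX)^2\ge0$ over the multiset gives
$$0\le t^3-t-t^2E(X^3),$$
and hence $1/t-t\le\kappa$. If $t\le1$, squaring shows that $1+t^{-2}\le\kappa^2+3$. If $t>1$, the same bound is trivial.

Finally, by Markov's inequality,
$$Prob(X\ge t)\le\frac{E((1+tX)^2)}{(1+t^2)^2}=\frac1{1+t^2}.$$
Thus $Prob(X<t)\ge1/(1+t^{-2})\ge1/(\kappa^2+3)$. $\square$

## 5 The minimum partition problem

Given $a_1\ge\dots\ge a_n\ge0$, we wish to minimize $|L(x)|$ over $x\in\{-1,1\}^n$, where $L(x)=\sum_ia_ix_i$. For a parameter $1\le k\le n$, the algorithm of [2] solves the problem for $a_1,\dots,a_k$ by exhaustive search. It then gives each later number the sign opposite to that of the current sum, breaking ties arbitrarily. For $k=\Theta(\log n)$ this takes polynomial time.

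The analysis in [2] uses Sperner's lemma. We replace that step by the standard Cauchy–Schwarz bound on the influences of a monotone function (see [12, Chapter 2]).

**Theorem 5.1** *This algorithm has domination ratio at least $1-1/\sqrt k$.*

**Proof:** Let $D$ be the value of the output. Suppose each step $j>k$ lowers the absolute value of the sum by exactly $a_j$. Then the output is optimal, by the triangle inequality. Otherwise some step $j>k$ leaves that absolute value at most $a_j\le a_k$, and the later steps preserve the bound $a_k$. So we may assume $0<D\le a_k$.

Let $B=\{x:|L(x)|<D\}$ be the set of strictly better solutions. Put $u=0$ on $B$ and $u=\mathrm{sign}(L)$ elsewhere. The function $u$ is nondecreasing in each variable.

For $i\le k$, flipping $x_i$ changes $L$ by at least $2D$, so it moves every point of $B$ out of $B$. Hence $u$ increases by at least $1$ along $|B|$ edges of the cube in direction $i$, and $E(x_iu)\ge Prob(B)$. Summing over $i\le k$,
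$$k\,Prob(B)\le E\big(u\,(x_1+\dots+x_k)\big)\le\sqrt k.\qquad\square$$

## 6 Concluding remarks

- The constant $4^r$ in (2) was chosen for simplicity. Put $F(P,Q)=2^{|Q|/2}M_f(P,Q)$ and $G(Q,R)=2^{-(|Q|+|R|)/2}M_g(Q,R)$. Then (1) reads $E(f^2g)=\mathrm{tr}(F^TFG)$, where $\|F\|^2=\sum_S3^{|S|}\hat f(S)^2$ and $\|G\|\le\|g\|$. This replaces $4^r$ by Bonami's constant $3^r$, and raises the ratio in Theorem 2.3 to $\frac49 9^{-r}$.

- For fixed $r$ and $\epsilon>0$, much deeper results give ratio $1-\epsilon$ in polynomial time. The assignments of weight above a given value form a threshold set of a polynomial of degree at most $r$. It therefore suffices to take the best output of a pseudorandom generator for such sets, like those of Diakonikolas, Kane and Nelson [6] for $r=2$ and of Meka and Zuckerman [11] in general. The interest of Theorem 4.1 lies in its short proof and in the small amount of independence it needs.
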